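# Bandit convex optimization without restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck, Eldan and Lee proved that $\tilde O(n^{9.5}\sqrt T)$ regret is attainable in adversarial bandit convex optimization, and that $\mathrm{poly}(n\log T)\sqrt T$ regret is attainable in polynomial time. We give a short, elementary proof of these guarantees. A single algorithm has regret $O(n^2\log^{1.5}(T)\sqrt T)$ with high probability and takes $\mathrm{poly}(n\log T)$ time per round on polytopes. It stores one vector and one matrix in dimension $n+1$, and updates both additively. It has no focus region, never restarts, keeps its learning rate fixed, and does not extend the losses outside their domain. The analysis rests on an integration by parts, a determinant potential and a Chernoff bound.

## 1 Introduction

Minimizing a convex function from its values alone is a classical problem. It becomes much harder when an adversary may change the function after each query. Bubeck, Eldan and Lee [BEL16] gave the first polynomial-time method for this setting whose regret grows like the square root of the number of queries. Their estimates of the loss are reliable only near the points being played, so their algorithm confines itself to a shrinking region and starts afresh when the optimum threatens to leave it. Later work replaced their kernels by Newton steps and improved the rate, but kept the restarts.

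We show that one extra coordinate makes this mechanism unnecessary. Section 1.1 states the result and Section 1.2 explains the ideas. Earlier work is discussed in Section 1.3, and two remaining questions in Section 1.4.

### 1.1 Bandit convex optimization

Let $\mathcal K\subset\mathbb R^n$ be a convex body. In round $t=1,\dots,T$ an adversary picks a convex function $\ell_t:\mathcal K\to[0,1]$, and the player picks $x_t\in\mathcal K$ and sees only $\ell_t(x_t)$. The function $\ell_t$ may depend on the whole past, but not on the player's random draw in round $t$. The regret is
$$R_T=\sum_{t=1}^T\ell_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$
We keep the normalization of [BEL16]: $\mathcal K$ contains a unit ball and has diameter at most $T$. We also translate so that $0\in\mathcal K$. No Lipschitz condition is needed.

**Theorem 1.** *With probability at least $1-1/T$, the algorithm of Section 3 satisfies*
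$$R_T\le 4\cdot10^4\; n^2\log^{1.5}(T)\sqrt T .$$
*If $\mathcal K$ is a polytope given by $\mathrm{poly}(n)$ constraints, whose coefficients are rationals with numerators and denominators of absolute value at most $\mathrm{poly}(T)$, then each round takes $\mathrm{poly}(n\log T)$ time.*

Time is counted in operations on real numbers (see Section 5). Theorem 1 gives, for a different algorithm, every guarantee in the main theorem of [BEL16]. The regret there is $O(n^{9.5}\log^{7.5}(T)\sqrt T)$, and reaching $\mathrm{poly}(n\log T)$ time per round costs a further factor $\mathrm{poly}(n)T^{o(1)}$.

### 1.2 Contributions

We describe the three ingredients informally. Throughout, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball of $\mathbb R^n$, and $\|u\|_M=\sqrt{u^\top Mu}$. The *lift* of $x\in\mathbb R^n$ is $\bar x=(1,x)\in\mathbb R^{n+1}$.

#### 1.2.1 A quadratic bound at every distance

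The player samples uniformly from an ellipsoid inside $\mathcal K$. One loss value gives estimates $g$ and $H$ of a gradient and a Hessian. Let $v$ be the position of a comparator $x$ in coordinates where the ellipsoid is $B$. For any $r\ge|v|$, the scaled regret of the round against $x$ is, in expectation, at most
$$-\langle g,v\rangle-\frac1r\langle v,Hv\rangle+3\operatorname{tr}H.\tag{1}$$
The algorithm does not need to know $r$. The difficulty is that the accumulated estimation error is proportional to $r$, which can be very large. Focus regions and restarts serve to keep $r$ bounded.

#### 1.2.2 One more coordinate

We let $r$ be large instead. Since $v$ is a linear function of $\bar x$, the terms $-\langle g,v\rangle$ add up to a linear form $\langle b,\bar x\rangle$, and the terms $\langle v,Hv\rangle$ add up to a quadratic form $\|\bar x\|_M^2$. We center the ellipsoid at the point $\mu$ whose lift is proportional to $M^{-1}b$. Its shape is the image of the unit ball of $\|\cdot\|_M$ under the linear map $\bar x\mapsto x-\mu$.

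This choice has two consequences. First, $|v|\le\|\bar x\|_M$ wherever the center has moved. Thus *a comparator can be far away only if it has already been charged for much curvature*. Second, each gradient estimate is orthogonal to $b$ in the metric $M^{-1}$, which keeps $\|b\|_{M^{-1}}$ below $1/8$.

Now take $r\approx\|\bar x\|_M$ and sum (1). The linear terms contribute at most $r/8$, the estimation error at most $r/8$, and the quadratic terms about $-r$. The total is negative however large $r$ is. Only the traces remain, and they add up to a log-determinant.

#### 1.2.3 Cuts

When the ellipsoid does not fit inside $\mathcal K$, we apply the same update with a violated constraint in place of the estimates. This uses no round of the game. The log-determinant that bounds the regret also bounds the number of these steps.

### 1.3 Related work

One-point gradient estimates, with $T^{3/4}$ regret for Lipschitz losses, go back to [Kle04, FKM05]. The first $\sqrt T$ bounds in general dimension were nonconstructive [BE16] or exponential in $n$ [HL16]. After [BEL16], Lattimore [Lat20] obtained $\tilde O(n^{2.5}\sqrt T)$ nonconstructively. Newton methods with estimated Hessians were developed in [SRN21, LG23] and reached $\tilde O(n^{3.5}\sqrt T)$ for general adversarial losses in [FHLM24]. Paying for exploration with a log-determinant comes from that line of work.

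The closest papers are those of Bakhtiari, Jamieson, Lattimore and Ratliff [BJLR26] and of He and Zhang [HZ26]. Both allow noisy feedback and obtain $\tilde O(n^{1.5}\sqrt T)$, which is better than our bound by a factor $\sqrt n$. The same rate is obtained in [mt26], which we know only through its description in [HZ26]. Our gain is in the amount of machinery to be analyzed.

| | Focus region | Restarts | Increasing rate or bonuses | Treatment of the boundary |
|---|---|---|---|---|
| [BEL16], [FHLM24] | yes | yes | yes | extension of the losses |
| [BJLR26] | yes | yes | no | extension of the losses |
| [HZ26] | no | yes | no | extension of the losses |
| this paper | no | no | no | cuts |

In particular, all our observations lie in $[0,1]$, our matrix is always positive definite, and $\mathcal K$ need not be put in a special position.

Several ingredients have precedents. Lemma 1 is a bounded-support counterpart of the Gaussian "regret switching" lemma of [BJLR26]. That paper also keeps a negative curvature term, which it uses to justify restarting. A curvature estimator of the same form as ours, for another bounded distribution, appears in [HZ26].

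Playing in the direction of a lifted regret vector is Blackwell's strategy [Bla56, ABH11], and using an accumulated matrix as the metric recalls the second-order perceptron [CCG05]. For linear bandits, Lee, Luo, Wei and Zhang [LLWZ20] combined a lifting with increasing learning rates to cancel the estimation error at the comparator. Our cuts are modeled on shallow cuts in the ellipsoid method [GLS88] and on the rescaled perceptron [DV08]. What we believe is new is to accumulate the Hessian estimates in the lifted space and to derive the sampling ellipsoid from that matrix. No result from these papers is used in the regret analysis.

### 1.4 Open problems

Can this approach reach $\tilde O(n^{1.5}\sqrt T)$ with an equally short proof? A natural attempt is to ask that only most of the sampling distribution lie in $\mathcal K$. We also leave open the question from [BEL16] of whether their kernelized exponential weights need restarts.

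## 2 A quadratic lower bound for convex functions

Let $Z$ be uniform on $B$, and put $\rho(z)=(1-|z|^2)/2$. Since $\mathbb E ZZ^\top=I/(n+2)$, we have $\mathbb E\rho(Z)=1/(n+2)$.

**Lemma 1.** *Let $\Omega\supset B$ be convex, let $f:\Omega\to[0,1]$ be convex, and set*
$$g_f=\mathbb E[f(Z)Z],\qquad H_f=\mathbb E\big[f(Z)\big(ZZ^\top-\rho(Z)I\big)\big].$$
*Then $\operatorname{tr}H_f\ge0$, and for all $v\in\Omega$ and $w\in B$,*
$$\frac{\mathbb Ef(Z)-f(v)}{n+2}+\langle g_f,v\rangle+\langle v,H_fw\rangle-3\operatorname{tr}H_f\le0 .$$

**Proof.** In the interior of $B$ the function $f$ is locally Lipschitz, and $|\nabla f(z)|\le1/(1-|z|)$ almost everywhere. So $\rho f$ is Lipschitz on $B$ and vanishes on the boundary. As $\nabla\rho(z)=-z$, integration by parts gives
$$g_f=\mathbb E[\rho(Z)\nabla f(Z)],\qquad H_f=\mathbb E[\rho(Z)\nabla f(Z)Z^\top].$$
Define
$$D(z)=f(0)-f(z)+\langle\nabla f(z),z\rangle,\qquad J=\mathbb E[\rho(Z)(f(Z)-f(0))].$$
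Both are nonnegative by convexity (for $J$, pair $Z$ with $-Z$). Moreover $\mathbb E[\rho(Z)D(Z)]=\operatorname{tr}H_f-J$, so $\operatorname{tr}H_f\ge0$.

The tangent plane inequality at $z$ reads
$$f(v)-f(0)\ge\langle\nabla f(z),v\rangle-D(z).$$
Multiply it by $\rho(z)(1+\langle w,z\rangle)$, which lies in $[0,2\rho(z)]$ and has mean $1/(n+2)$. Averaging over $z$ gives
$$\frac{f(v)-f(0)}{n+2}\ge\langle g_f,v\rangle+\langle v,H_fw\rangle-2\operatorname{tr}H_f+2J.$$
Finally, $|z|^2-n\rho(z)=1-(n+2)\rho(z)$, so the definition of $H_f$ gives $\operatorname{tr}H_f=\mathbb Ef(Z)-f(0)-(n+2)J$. Hence
$$\frac{\mathbb Ef(Z)-f(0)}{n+2}=J+\frac{\operatorname{tr}H_f}{n+2}\le2J+\operatorname{tr}H_f .$$
Subtracting the previous display from this one proves the lemma. ∎

## 3 The algorithm

### 3.1 Parameter values

Set
$$L=n\log T,\qquad \eta=\frac1{400\sqrt{T\log T}},\qquad N=\lceil(256L)^2\rceil,\qquad\gamma=\frac1{16\sqrt N}.$$
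If $T<N$, the algorithm always plays $0$, and $R_T\le T\le256L\sqrt T$ proves the theorem. So assume $T\ge N$. Since $T\ge\operatorname{diam}\mathcal K\ge2$, this forces $\log T\ge10$, and we have
$$L\ge10n,\qquad T\ge2^{16}L^2,\qquad T\eta^2+N\gamma^2\le\frac1{128},\qquad\gamma N\ge16L.\tag{2}$$

### 3.2 Plays and cuts

Write $\mathcal K=\{x:\langle\alpha_i,x\rangle\le\beta_i\text{ for all }i\}$, with finitely or countably many constraints and $\alpha_i\ne0$. Since $0\in\mathcal K$, each $\beta_i$ is nonnegative. Put $h_i=(-\beta_i,\alpha_i)$, so that $\langle h_i,\bar x\rangle\le0$ for $x\in\mathcal K$.

The state is a vector $b\in\mathbb R^{n+1}$ and a positive definite matrix $M$. Initially $b=0$ and $M=(2T)^{-2}I$. Each *step* chooses a triple $(W,g,H)$ and performs the update
$$b\leftarrow b-W^\top g,\qquad M\leftarrow M+W^\top HW.\tag{3}$$
A *cut along* a nonzero vector $a\in\mathbb R^{n+1}$ is the step with $W=a^\top/\|a\|_{M^{-1}}$ and scalars $g=H=\gamma$.

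To choose the step, compute $y=(y_0,y')=M^{-1}b$, with $y_0\in\mathbb R$ and $y'\in\mathbb R^n$. When several indices $i$ qualify below, take the first.

**(a)** If $\langle h_i,y\rangle\ge0$ for some $i$, cut along $h_i$.

Otherwise $y_0>0$. Indeed, $y_0\le0$ would give $\langle\alpha_i,y'\rangle<0$ for all $i$, and $\mathcal K$ would contain a ray. Let $\mu=y'/y_0$, and let $\Pi$ be the $n\times(n+1)$ matrix $(-\mu\;\;I)$. Thus $\Pi\bar x=x-\mu$ and $\Pi y=0$. Let $A$ be the invertible Cholesky factor in
$$AA^\top=\Pi M^{-1}\Pi^\top .$$

**(b)** If $\langle\alpha_i,\mu\rangle+|A^\top\alpha_i|>\beta_i$ for some $i$, cut along $\Pi^\top\alpha_i$.

**(c)** Otherwise $\mu+AB\subset\mathcal K$, and the step is a *play*. In the next round $t$ of the game, draw $Z$ uniformly from $B$ and play $x_t=\mu+AZ$. Take
$$W=A^{-1}\Pi,\qquad g=\eta\,\ell_t(x_t)Z,\qquad H=\eta\,\ell_t(x_t)\big(ZZ^\top-\rho(Z)I\big).$$

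The algorithm stops after $T$ plays or $N$ cuts, whichever comes first. In the second case, which we will show is unlikely, it chooses $0$ in the remaining rounds.

Every step satisfies $WM^{-1}W^\top=I$. In addition, for all $x\in\mathcal K$,
$$\text{in a play:}\qquad Wy=0,\qquad x=\mu+AW\bar x,\qquad|g|\le\eta,\qquad\|H\|_{\rm op}\le\eta;\tag{4}$$
$$\text{in a cut:}\qquad Wy\ge0,\qquad W\bar x\le1.\tag{5}$$
Only case (b) of (5) needs a comment. There $Wy=0$ and $\|\Pi^\top\alpha_i\|_{M^{-1}}=|A^\top\alpha_i|$, so
$$W\bar x=\frac{\langle\alpha_i,x-\mu\rangle}{|A^\top\alpha_i|}\le\frac{\beta_i-\langle\alpha_i,\mu\rangle}{|A^\top\alpha_i|}<1.$$
Lemma 2(i) below shows that $M$ remains positive definite.

## 4 Analysis of the algorithm

We first reduce the regret bound to two propositions. We then record three facts of linear algebra in Section 4.2, and prove the propositions in Sections 4.3 and 4.4.

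### 4.1 Definitions and the two main steps

Number the steps $k=1,\dots,\tau$, where $\tau\le T+N\le2T$. Step $k$ starts from $(b_k,M_k)$ and uses $(W_k,g_k,H_k)$. Let $N'$ be the number of cuts. For $x\in\mathcal K$, put $\Delta_k(x)=\ell_t(x_t)-\ell_t(x)$ if step $k$ plays round $t$, and $\Delta_k(x)=0$ if it is a cut. Define
$$R(x)=\sum_{k\le\tau}\Delta_k(x),\qquad s(x)=\max_{k\le\tau+1}\|\bar x\|_{M_k},\qquad\Lambda=\log\frac{\det M_{\tau+1}}{\det M_1}.$$

Fix $p$ with $p+B\subset\mathcal K$. The grid $\mathcal G=\mathcal K\cap(p+T^{-2}\mathbb Z^n)$ has at most $(T^3+1)^n\le T^{4n}$ points. For each triple
$$x\in\mathcal G,\qquad r\in\{4n\cdot2^i:i=0,\dots,2T\},\qquad j\in\{1,\dots,2T+1\},$$
write $v_k=W_k\bar x$ and
$$\xi_k=\mathbf 1\{|v_k|\le r\}\left(\frac{\eta\,\Delta_k(x)}{n+2}+\langle g_k,v_k\rangle+\frac{\mathbf 1\{k<j\}}r\langle v_k,H_kv_k\rangle-3\operatorname{tr}H_k\right).$$
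Here $r$ is a guess for $s(x)$, and $j$ is a guess for the step at which that maximum is attained. Let $E$ be the event that
$$\sum_{\text{plays }k}\xi_k\le\frac r8\quad\text{for every triple }(x,r,j),\qquad\text{and}\qquad\sum_{\text{plays }k}\operatorname{tr}H_k\ge-n.$$

**Proposition 1.** *On $E$ we have $\gamma N'\le\Lambda+2n$, and for every $x\in\mathcal G$,*
$$\frac{\eta}{n+2}R(x)+\frac{s(x)}8\le3\Lambda+2n.\tag{6}$$

**Proposition 2.** $\mathbb P(E)\ge1-1/T$.

**Proof of the regret bound in Theorem 1.** Assume that $E$ holds, and let $S=\max_{x\in\mathcal G}s(x)$. The points $p,p+e_1,\dots,p+e_n$ lie in $\mathcal G$, and their lifts are the columns of a matrix $P$ of determinant $1$. Hadamard's inequality for $P^\top M_{\tau+1}P$ gives $\det M_{\tau+1}\le S^{2(n+1)}$. Therefore
$$\Lambda\le2(n+1)\log(2TS)\le4n\left(\log(2T^2)+\frac ST\right)\le9L+\frac{4nS}T.$$
Apply (6) at a point where $s(x)=S$. Using $R(x)\ge-T$ and (2), we get
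$$\frac S8\le\eta T+28L+\frac S{16}.$$
So $S\le T$, and hence $\Lambda\le10L$.

It follows that $\gamma N'\le11L<\gamma N$. The algorithm therefore makes all $T$ plays, and $R(x)$ is the regret of the whole game against $x$. By (6),
$$\max_{x\in\mathcal G}R(x)\le\frac{31L(n+2)}\eta\le37200\;n^2\log^{1.5}(T)\sqrt T.$$
For an arbitrary $x\in\mathcal K$, the ball $(1-\frac1T)x+\frac1T(p+B)$ lies in $\mathcal K$ and has radius $1/T\ge\sqrt n/T^2$. It thus contains some $x'\in\mathcal G$. Convexity gives $\ell_t(x')\le\ell_t(x)+1/T$ for every $t$, so $R(x)\le R(x')+1$. ∎

### 4.2 Three facts about the update

**Lemma 2.** *The following hold on every run.*

(i) *$\frac12M_k\preceq M_{k+1}\preceq2M_k$, and $|W_ku|\le\|u\|_{M_k}$ for all $u\in\mathbb R^{n+1}$.*

(ii) $\sum_{k\le\tau}\operatorname{tr}H_k\le\Lambda+n/128$.

(iii) $\|b_{\tau+1}\|_{M_{\tau+1}^{-1}}\le1/8$.

**Proof.** Consider one step, from $(b,M)$ to $(b',M')$. The matrix $U=WM^{-1/2}$ satisfies $UU^\top=I$, and
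$$M'=M^{1/2}(I+U^\top HU)M^{1/2}.$$
Since $\|U\|_{\rm op}=1$ and $\|H\|_{\rm op}\le1/2$, this gives (i).

Next, $\det(I+U^\top HU)=\det(I+H)$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. So
$$\log\det M'-\log\det M\ge\operatorname{tr}H-\operatorname{tr}(H^2).$$
Summing gives (ii), because $\sum_k\operatorname{tr}(H_k^2)\le nT\eta^2+N\gamma^2\le n/128$.

In a play $Wy=0$, so $M'y=My=b$. Expanding the square and using (i),
$$\|b'\|^2_{M'^{-1}}=\langle b,y\rangle-2\langle g,Wy\rangle+\|W^\top g\|^2_{M'^{-1}}\le\|b\|^2_{M^{-1}}+2\eta^2.$$
In a cut $M'\succeq M$ and $Wy\ge0$, so
$$\|b'\|^2_{M'^{-1}}\le\|b'\|^2_{M^{-1}}=\|b\|^2_{M^{-1}}-2\gamma Wy+\gamma^2\le\|b\|^2_{M^{-1}}+\gamma^2.$$
Since $b_1=0$ and $2T\eta^2+N\gamma^2\le1/64$, we obtain (iii). ∎

### 4.3 Concentration

**Proof of Proposition 2.** Fix $(x,r,j)$. Consider the play of round $t$, and let $k$ be its step number. Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $Z$, including $\ell_t$, $k$ and $v_k$.

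If $|v_k|>r$, then $\xi_k=0$. Otherwise apply Lemma 1 with
$$f(z)=\ell_t(\mu+Az),\qquad v=v_k,\qquad w=\mathbf 1\{k<j\}\,v_k/r.$$
We have $f(v_k)=\ell_t(x)$ by (4), and $\mathbb E_tg_k=\eta g_f$, $\mathbb E_tH_k=\eta H_f$. The lemma gives $\mathbb E_t\xi_k\le0$. Bounding each term of $\xi_k$ and using $r\ge4n$,
$$|\xi_k|\le\eta\Big(4+2|\langle Z,v_k\rangle|+(r+3n)\rho(Z)\Big)\le\eta r\Big(\frac1n+2|\langle Z,v_k/r\rangle|+2\rho(Z)\Big).$$
The three terms in the last bracket are at most $1$, $2$ and $1$. Their second moments are at most $1/n$, $4/n$ and $2/n$, the last because $(2\rho)^2\le2\rho$. In all cases, then,
$$\mathbb E_t\xi_k\le0,\qquad|\xi_k|\le4\eta r,\qquad\mathbb E_t\xi_k^2\le25\eta^2r^2/n.\tag{7}$$

Take $\lambda=80L/r$. Then $|\lambda\xi_k|\le320L\eta\le1$ by (2). Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_te^{\lambda\xi_k}\le1+25\lambda^2\eta^2r^2/n=1+L/T.$$
There are at most $T$ plays, so $\mathbb E\exp\big(\lambda\sum_{\text{plays}}\xi_k\big)\le e^L$. By Markov's inequality,
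$$\mathbb P\Big(\sum_{\text{plays}}\xi_k>\frac r8\Big)\le e^{L-10L}=T^{-9n}.$$

The variables $-3\operatorname{tr}H_k$ also satisfy (7), with $r=4n$. Their size was bounded above, and their conditional mean is nonpositive because $\operatorname{tr}H_f\ge0$. So the last condition in $E$ also fails with probability at most $T^{-9n}$. A union bound over at most $T^{4n}(2T+1)^2+1\le T^{8n}$ conditions finishes the proof. ∎

### 4.4 Final analysis

**Proof of Proposition 1.** Each cut has $\operatorname{tr}H_k=\gamma$. So on $E$, Lemma 2(ii) gives $\gamma N'-n\le\Lambda+n/128$, which proves the first claim.

Fix $x\in\mathcal G$ and write $s=s(x)$. We have $\|\bar x\|_{M_1}\le1$, so $s\le2^{2T}$ by Lemma 2(i). Let $r$ be the smallest allowed value with $r\ge s$. Then $r\le2s+4n$. Choose $j$ with $\|\bar x\|_{M_j}=s$.

By Lemma 2(i), $|v_k|\le s\le r$ at every step, so the outer indicator in $\xi_k$ is always $1$. In a cut, $v_k$ is a scalar with $v_k\le1$ by (5), and so
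$$\xi_k\le\gamma(v_k+|v_k|-3)\le0.$$
On $E$, the sum of $\xi_k$ over *all* steps is therefore at most $r/8$. By (3) this sum telescopes:
$$\frac\eta{n+2}R(x)-\langle b_{\tau+1},\bar x\rangle+\frac{\|\bar x\|_{M_j}^2-\|\bar x\|^2_{M_1}}r-3\sum_{k\le\tau}\operatorname{tr}H_k\le\frac r8.$$
Lemma 2(iii) and Cauchy–Schwarz give $\langle b_{\tau+1},\bar x\rangle\le s/8$. Also $s^2/r\ge s-r/4$. Together with Lemma 2(ii) and $4n\le r\le2s+4n$, these yield
$$\frac\eta{n+2}R(x)\le-\frac{7s}8+\frac{3r}8+\frac1r+3\Lambda+\frac{3n}{128}\le-\frac s8+3\Lambda+2n.$$
This is (6). ∎

## 5 Implementation

We charge unit time for arithmetic operations, comparisons, elementary functions and Gaussian draws. This is the model of [HZ26]. The accounting in [BEL16] likewise treats losses and Gaussian densities as real numbers. We do not analyze rounding errors.

Suppose that $\mathcal K$ has $m$ constraints. The only preprocessing is to find a point of $\mathcal K$ to serve as the origin, since $p$ and $\mathcal G$ appear only in the analysis. This is one linear program. Linear programs can be solved in time polynomial in their encoding length [GLS88], which is $\mathrm{poly}(n\log T)$ under the hypothesis of Theorem 1.

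In each step, inverting $M$, computing $A$ and performing (3) take $O(n^3)$ time. Tests (a) and (b) take $O(mn^2)$ time. A uniform point of $B$ is given by the first $n$ coordinates of a normalized standard Gaussian vector in $\mathbb R^{n+2}$.

By construction there are at most $N=O(n^2\log^2T)$ cuts in the entire game. Every round therefore takes at most
$$O\big((n^3+mn^2)\,n^2\log^2T\big)$$
time. For $m=\mathrm{poly}(n)$ this completes the proof of Theorem 1. ∎
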